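# Nearly tight evaluation bounds for gradient-based models in equality constrained optimization with bounded fourth derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic and fractional models are designed to extract more from function and gradient values than a quadratic model does. We bound what any such model can gain in the worst case. The problems considered have $d$ degrees of freedom, a feasible starting point, a bounded initial gap, uniformly independent constraint gradients, and bounded derivatives of orders one to four. In exact arithmetic, a deterministic method that freezes a quadratic model over many steps finds an $\varepsilon$-KT point with
$$O\big(\min\{\sqrt d\,\varepsilon^{-4/3},\ \varepsilon^{-5/3}\}\log^3(1/\varepsilon)\big)$$
evaluations of the functions and their gradients. If $d\ge\varepsilon^{-\nu}$ for any fixed $\nu>0$, we prove that this bound is optimal up to the logarithmic factor, even among randomized methods.

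**Keywords:** Equality constrained optimization; Nonquadratic model; Frozen Hessian; Evaluation complexity; Lower bound

## 1 Introduction

This paper is concerned with the problem
$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad C(x)=0, \tag{1.1}$$
where $C:R^n\to R^m$ and $0\le m<n$. We write $d=n-m$. Let $A(x)$ be the matrix whose columns are the constraint gradients, and let $P(x)$ be the orthogonal projector onto the null space of $A(x)^T$. We call $x$ an *$\varepsilon$-KT point* if
$$\|C(x)\|\le\varepsilon,\qquad \|P(x)\nabla f(x)\|\le\varepsilon. \tag{1.2}$$
One *evaluation* returns $f$, $\nabla f$, $C$ and $A$ at one point.

Most methods for (1.1) turn these data into a quadratic model. Davidon [1] introduced the conic model, which can also interpolate earlier function values, and Sun and Yuan [2] applied it to constrained problems. Zhu, Ni and Zhang [3] use a fractional model with three parameter vectors, in order to retain still more information from earlier iterations. They solve its subproblem by repeatedly freezing a coefficient, and they report fewer evaluations than with the conic model. This raises the question of how few evaluations can suffice when the model may use all past information in any way.

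We study this question on the following class. For $K\ge2$, a problem with starting point $x_0$ belongs to $\mathcal P(K)$ if $f$ and $C$ are four times continuously differentiable, $C(x_0)=0$, and
$$\|D^lf\|\le K,\quad \|D^lC\|\le K\quad(1\le l\le4),\qquad \sigma_{\min}(A)\ge 1/K,\qquad f\ge f(x_0)-K \tag{1.3}$$
on the set $\mathcal X=\{x:\|C(x)\|\le1,\ f(x)\le f(x_0)+1\}$.

The closest results concern $m=0$. For Lipschitz Hessians, the gradient complexity is $O(\sqrt n\,\varepsilon^{-3/2})$ by [4, 5] and $O(n^{1/4}\varepsilon^{-13/8})$ by [6]. For Lipschitz third derivatives, and up to logarithms, Carmon, Duchi, Hinder and Sidford [7] obtained $\varepsilon^{-5/3}$, and Hinder [8] obtained $n\varepsilon^{-4/3}$ with a randomized cutting plane method. When the dimension is sufficiently large, the exponent $5/3$ is optimal. This was shown by Zhou [9] for deterministic methods and by Zhou, Sugiyama and Suzuki [10] for randomized ones. Those lower bounds do not determine the joint dependence on $n$ and $\varepsilon$. The corresponding question for Lipschitz Hessians is raised in [11].

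We show that the answer for $\mathcal P(K)$ is
$$\mathcal N(d,\varepsilon)=\min\{\sqrt d\,\varepsilon^{-4/3},\ \varepsilon^{-5/3}\} \tag{1.4}$$
in the following sense. Given $K$, a deterministic method needs $O(\mathcal N\log^3(1/\varepsilon))$ evaluations in every dimension (Theorem 3.1). For fixed $\nu>0$ and $d\ge\varepsilon^{-\nu}$, every randomized method needs $\Omega(\mathcal N)$ evaluations (Theorem 4.1). Both results include $m=0$, where the factor $n$ in [8] is reduced to $\sqrt n$.

Several ideas are taken from earlier work. Reusing a Hessian goes back to Shamanskii and is analyzed in [4]. Running a convex method until it exposes a descent direction is the principle of [7]. Lemma 2.1 is a nonconvex counterpart of Nesterov's bound on third derivatives by second and fourth derivatives [12]. Wishart matrices were used for matrix-vector lower bounds in [13]; we need an extension to many right-hand sides whose solutions are disclosed along the way. The checkpoints in our hard function are inspired by the verifiable lines of [14].

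Section 2 treats the subproblem. Section 3 gives the method for (1.1) and its complexity. Section 4 proves the lower bound, and Section 5 concludes. All norms are Euclidean or the induced operator norms, and $\|v\|_W^2=v^TWv$. Arithmetic, including symmetric eigenvalue computations, is exact.

## 2 The algorithm for the frozen quadratic subproblem

In this section $\varphi$ is a $C^4$ function on a ball about $0$ in $R^d$ that contains all the points used, and
$$\|\nabla^2\varphi\|\le M,\qquad \|D^4\varphi\|\le1, \tag{2.1}$$
where $M\ge2$. We look for a decrease in $\varphi$ or a point with $\|\nabla\varphi\|\le1$. Fix $\delta=10^{-2}$ and $\theta=10^{-3}$.

We first replace Hessian-vector products at a point $z$ by gradient differences. Orthonormalize the requested vectors as they arrive, obtaining $v_1,v_2,\dots$, and compute
$$y_i=\frac{\nabla\varphi(z+hv_i)-\nabla\varphi(z-hv_i)}{2h}.$$
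Then $\|y_i-\nabla^2\varphi(z)v_i\|\le h^2/6$. In an orthonormal basis extending the $v_i$, let $H$ be the symmetric matrix with entries $v_l^Ty_i$ for $l\ge i$, and with the remaining block taken from $\nabla^2\varphi(z)$. The product $Hv_i$ can be computed as soon as $y_i$ is known. If $h\le1$ and $\sqrt{2d}\,h^2/6\le\delta$, then
$$\|H-\nabla^2\varphi(z)\|\le\delta. \tag{2.2}$$
Thus all products at $z$ are exact products with one such matrix $H$, and each costs at most two evaluations.

The next lemma either finds a decrease or bounds one value of the third derivative.

**Lemma 2.1** *Let $\rho>0$, and let $\|\cdot\|_*$ be a norm on a subspace $S$ such that*
$$\rho^2\|u\|^2\le\|u\|_*^2,\qquad u^T\nabla^2\varphi(z)u\le\|u\|_*^2\qquad(u\in S).$$
*Given $a,b,e\in S$, sixteen evaluations either produce $s\in S$ with $\|s\|_*\le\rho^2$ and $\varphi(z+s)\le\varphi(z)-\rho^4$, or certify that*
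$$|D^3\varphi(z)[a,b,e]|\le200\rho^{-2}\|a\|_*\|b\|_*\|e\|_*. \tag{2.3}$$

*Proof* We may assume that $a,b,e$ are nonzero and scaled to have norm $\rho^2$. Evaluate $\varphi$ at $z+u$ and $z+u/2$ for the eight vectors $u=(\pm a\pm b\pm e)/3$. These satisfy $\|u\|_*\le\rho^2$ and $\|u\|\le\rho$.

Suppose that all sixteen values exceed $\varphi(z)-\rho^4$. The function
$$o(u)=\nabla\varphi(z)^Tu+\tfrac16D^3\varphi(z)[u,u,u]$$
is odd, so Taylor's formula gives $|o(u)|,|o(u/2)|\le(1+\frac12+\frac1{24})\rho^4$. Hence
$$|D^3\varphi(z)[u,u,u]|=8\,|o(u)-2o(u/2)|\le37\rho^4.$$
By polarization, $|D^3\varphi(z)[a,b,e]|\le\frac{8\cdot27}{48}\cdot37\rho^4<200\rho^4$. □

We call this procedure the *cubic test* on $(a,b,e)$.

Now let $R\ge1$, and let $B$ be a symmetric matrix with $-R^2I\preceq B\preceq(M+1)I$. It will be a Hessian approximation computed at an earlier point. Put
$$W=B+2R^2I\succeq R^2I.$$
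At the current point $z$, let $S$ be the span of all vectors that have been multiplied by $H$. Without further evaluations we can check the conditions
$$|v^T(H-B)v|\le\tfrac12\|v\|_W^2\qquad(v\in S), \tag{2.4}$$
$$v^THv\ge-\|v\|^2\qquad(v\in S). \tag{2.5}$$
Condition (2.4) says that $\frac12W\preceq H+2R^2I\preceq\frac32W$ on $S$. When both conditions hold, $\|v\|_z^2=v^T(H+2I)v$ therefore satisfies
$$\|v\|^2\le\|v\|_z^2,\qquad \frac1{4R^2}\|v\|_W^2\le\|v\|_z^2\le\frac32\|v\|_W^2\qquad(v\in S). \tag{2.6}$$
By (2.2), this norm meets the hypotheses of Lemma 2.1 with $\rho=1$.

**Subalgorithm 2.1**

*Step 0.* Input $z$, $R$ and $B$. The following rules apply throughout.

- Whenever $S$ grows, check (2.4) and then (2.5). If (2.4) fails, return a violating vector. If (2.5) fails for a unit vector $v$, return the better of $z\pm v$.
- Cubic tests are made at $z$ with $\rho=1$ and $\|\cdot\|_z$. If a test finds a decrease, return that point.
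- Given $u_i$, put $g_i=\nabla\varphi(z+u_i)+2u_i$. The vector $s_i\in S$ is computed so that
$$\|(H+2I)s_i+g_i\|\le\delta\|s_i\|. \tag{2.7}$$

*Step 1.* Set $i=0$ and $u_0=0$, and compute $s_0$.

*Step 2.* If $\|s_0\|_z>\theta/2$, test $(s_0,s_0,s_0)$ and return $z+\theta s_0/(3\|s_0\|_z)$.

*Step 3.* Set $u_{i+1}=u_i+s_i$. If $\|\nabla\varphi(z+u_{i+1})\|\le1$, return $z+u_{i+1}$.

*Step 4.* Compute $s_{i+1}$ and test $(\frac12(u_i+u_{i+1}),s_i,s_{i+1})$. Increase $i$ by one and go to Step 3.

**Lemma 2.2** *Subalgorithm 2.1 can be carried out with $O(R\log^2M)$ evaluations, all within distance one of $z$. It returns one of the following:*

(i) *a point with $\|\nabla\varphi\|\le1$;*

(ii) *a point $z+s$ with $\|s\|_W\le2R$ and $\varphi(z+s)\le\varphi(z)-c_0$, where $c_0=\theta^2/27$;*

(iii) *a vector violating (2.4).*

*Proof* We first explain how to obtain (2.7). If $g_i=0$, take $s_i=0$. Otherwise put $\mathcal L=W^{-1}(H+2I)$ and $\bar g=W^{-1}g_i$, and add $\bar g,\mathcal L\bar g,\dots,\mathcal L^j\bar g$ to $S$. Suppose that the checks succeed. The $W$-orthogonal compression $\mathcal L'$ of $\mathcal L$ to $S$ is self-adjoint, and by (2.6) its spectrum lies in $[1/(4R^2),3/2]$. Moreover, $p(\mathcal L)\bar g=p(\mathcal L')\bar g$ whenever $\deg p\le j$.

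Let $p(t)=1-tq(t)$ be the scaled Chebyshev polynomial of degree $j$ for this interval. On the interval, $|p|\le2e^{-cj/R}$ for an absolute constant $c>0$. The condition number of $W$ is at most $M+3$, so $s_i=-q(\mathcal L)\bar g$ satisfies
$$\|(H+2I)s_i+g_i\|=\|Wp(\mathcal L)\bar g\|\le2\sqrt{M+3}\,e^{-cj/R}\|g_i\|.$$
With $j=O(R\log M)$ the right side is at most $\delta\|g_i\|/(2M+6)$. Then $\|g_i\|\le(2M+6)\|s_i\|$, and (2.7) follows.

Suppose that (2.4) holds and (2.5) fails for a unit vector $v$. Then $\|v\|_W^2\le2(v^THv+2R^2)\le4R^2$. The mean of $\varphi(z\pm v)-\varphi(z)$ is at most $\frac12(-1+\delta)+\frac1{24}<-c_0$, so (ii) holds. A decrease found by a cubic test also gives (ii), by (2.6). We may now assume that all checks succeed and all tests certify (2.3).

In Step 2 put $a=s_0/\|s_0\|_z$ and $t=\theta/3$. By (2.7), $g_0^Ta\le-(1-\delta)\|s_0\|_z\le-t$. Hence
$$\varphi(z+ta)-\varphi(z)\le-t^2+\frac{t^2}2+\frac{200t^3}6+\frac{t^4}{24}\le-\frac{t^2}3,$$
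which gives (ii).

It remains to treat $\|s_0\|_z\le\theta/2$. We prove by induction that $\|s_i\|_z\le2^{-i-1}\theta$. If this holds up to $i$, then $\|u_i\|_z,\|u_{i+1}\|_z\le\theta$. Put $\bar u=\frac12(u_i+u_{i+1})$. Integrating the Taylor expansion of the Hessian from $u_i$ to $u_{i+1}$, and using (2.2) and (2.7), we get
$$\|g_{i+1}-D^3\varphi(z)[\bar u,s_i,\cdot]\|\le(2\delta+\theta^2/2)\|s_i\|\le0.03\|s_i\|_z.$$
Together with (2.7) and the test in Step 4, this gives
$$(1-\delta)\|s_{i+1}\|_z^2\le-g_{i+1}^Ts_{i+1}\le(200\theta+0.03)\|s_i\|_z\|s_{i+1}\|_z.$$
Thus $\|s_{i+1}\|_z\le\frac12\|s_i\|_z$. Finally,
$$\|\nabla\varphi(z+u_i)\|\le\|g_i\|+2\theta\le(M+3)2^{-i}+2\theta,$$
so (i) is reached after $O(\log M)$ passes. □

Outcome (iii) means that $B$ is out of date. We show that if this happens early, the cubic test finds a large decrease.

**Subalgorithm 2.2**

*Step 0.* Input $R\ge1$. Compute the full difference matrix $B$ at $0$, so that $\|B-\nabla^2\varphi(0)\|\le\delta$.

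*Step 1.* If $v^TBv<-R^2$ for a unit vector $v$, return the better of $\pm Rv$.

*Step 2.* Starting from $z=0$, apply Subalgorithm 2.1 up to $\lceil\theta R/2\rceil$ times with the same $B$. In case (i), return the point found. In case (ii), move to $z+s$. In case (iii), with violating vector $v$, go to Step 3. If every call ends in case (ii), return the last point.

*Step 3.* Apply the cubic test at $0$ to $(z,v,v)$, with $\rho=R$ and $\|\cdot\|_W$. Return the best test point.

**Lemma 2.3** *Subalgorithm 2.2 uses $O(d+R^2\log^2M)$ evaluations, all within distance $2R$ of the origin. It returns a point where $\|\nabla\varphi\|\le1$ or $\varphi\le\varphi(0)-c_1R$, with $c_1=c_0\theta/2$.*

*Proof* In Step 1, the mean of $\varphi(\pm Rv)-\varphi(0)$ is at most $\frac12R^2(-R^2+\delta)+\frac1{24}R^4\le-R^4/3$. If every call in Step 2 ends in case (ii), the total decrease is at least $c_1R$.

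Every call starts at a point with $\|z\|_W\le\theta R^2$, and hence $\|z\|\le\theta R$. Suppose that Step 3 is reached and its test certifies (2.3). Then
$$|v^T(H-B)v|\le|D^3\varphi(0)[z,v,v]|+\big(\tfrac12\|z\|^2+2\delta\big)\|v\|^2\le(200\theta+0.03)\|v\|_W^2.$$
This contradicts the violation of (2.4). The test therefore finds a decrease of at least $R^4$. The number and location of the evaluations follow from Lemma 2.2. □

*Remark 1* If $R=\sqrt{2M}$ and $B=0$, then (2.4) always holds. In that case Subalgorithm 2.1 ends in case (i) or (ii), and no full difference matrix is needed.

## 3 Global convergence and complexity

We remove the constraints by the null-space technique, again with a frozen matrix. In this section the problem belongs to $\mathcal P(K)$, all constants depend only on $K$, and $\varepsilon$ is sufficiently small in terms of $K$.

Suppose that
$$\|C(x)\|\le\varepsilon^2,\qquad f(x)\le f(x_0). \tag{3.1}$$
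Factor $A(x)=YU$, where $[Y\ Z]$ is orthogonal and $U$ is upper triangular. Define
$$\Theta(u,\eta)=\eta-U^{-T}C(x+Zu+Y\eta),\qquad \eta_0(u)=0,\qquad\eta_{i+1}(u)=\Theta(u,\eta_i(u)),$$
$$\pi(u)=x+Zu+Y\eta_j(u),\qquad \Phi(u)=f(\pi(u)). \tag{3.2}$$
By the chain rule, $\Phi(u)$ and $\nabla\Phi(u)$ are obtained exactly from $j+1$ evaluations. If $m=0$, we simply take $\pi(u)=x+u$.

**Lemma 3.1** *Let $\bar r=1/(8K^2)$. There are a constant $K_1\ge1$ and an integer $j=O(\log(1/\varepsilon))$ such that, for $\|u\|\le\bar r$:*

(i) *$\|D^l\Phi(u)\|\le K_1$ for $1\le l\le4$;*

(ii) *$\|C(\pi(u))\|\le\varepsilon^2$, and $\Phi(0)\le f(x)+2K^2\varepsilon^2$;*

(iii) *if $\|\nabla\Phi(u)\|\le\varepsilon/4$, then $\pi(u)$ is an $\varepsilon$-KT point.*

*Proof* By (1.3) and (3.1), the ball of radius $1/(2K)$ about $x$ lies in $\mathcal X$. We have $\|\Theta(0,0)\|\le K\varepsilon^2$ and $D\Theta(0,0)=0$. For $\|u\|,\|\eta\|\le\bar r$, the derivatives of $\Theta$ of orders two to four are bounded by $K^2$. On this set, therefore, $\|D\Theta\|\le1/4$ and $\|\Theta\|\le\bar r$. It follows that $\|\eta_{i+1}-\eta_i\|\le4^{-i}$ and $\|\eta_j(0)\|\le2K\varepsilon^2$.

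The derivative $D^l\eta_{i+1}$ equals $\partial_\eta\Theta\,D^l\eta_i$ plus terms involving only lower derivatives of $\eta_i$. Induction on $l\le4$ bounds it uniformly in $i$, which proves (i).

Subtracting consecutive recurrences for $l=1$ gives
$$\|D\eta_{i+1}-D\eta_i\|\le\tfrac14\|D\eta_i-D\eta_{i-1}\|+O(4^{-i}),$$
so these differences are $O(2^{-i})$. Since $C\circ\pi=U^T(\eta_j-\eta_{j+1})$, a suitable $j=O(\log(1/\varepsilon))$ makes both $\|C\circ\pi\|$ and $\|D(C\circ\pi)\|$ at most $\varepsilon^2$. This proves (ii).

With $P=P(\pi(u))$, the last bound gives $\|(I-P)D\pi\|\le K\varepsilon^2$. Also $Z^TD\pi=I$, so $\sigma_{\min}(D\pi)\ge1$. Hence $PD\pi$ maps $R^d$ onto the range of $P$ and has smallest singular value at least $1/2$. Consequently
$$\|P\nabla f(\pi(u))\|\le2\big(\|\nabla\Phi(u)\|+K^2\varepsilon^2\big),$$
which proves (iii). □

**Algorithm 3.1**

*Step 0.* Set $x=x_0$, $\varrho=(\varepsilon/(4K_1))^{1/3}$ and $M=\varrho^{-2}$.

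*Step 1.* Form $\Phi$ at $x$ by (3.2), and put $\varphi(z)=\Phi(\varrho z)/(K_1\varrho^4)$.

*Step 2.* If $2\sqrt d\le\bar r/\varrho$, apply Subalgorithm 2.2 with $R=\sqrt d$. Otherwise apply Subalgorithm 2.1 at $0$ with $B=0$ and $R=\sqrt{2M}$. Let $z$ be the point returned.

*Step 3.* Set $x=\pi(\varrho z)$. Stop if $\|\nabla\varphi(z)\|\le1$; otherwise go to Step 1.

**Theorem 3.1** *For every problem in $\mathcal P(K)$ and every $\varepsilon\le\varepsilon_0(K)$, Algorithm 3.1 stops at an $\varepsilon$-KT point after*
$$O\big(\mathcal N(d,\varepsilon)\log^3(1/\varepsilon)\big)$$
*evaluations. The constant depends only on $K$. If $m=0$, the power of the logarithm is two.*

*Proof* By Lemma 3.1, $\varphi$ satisfies (2.1) on the ball of radius $\bar r/\varrho$, and this ball contains all the points used. The inequality $\|\nabla\varphi(z)\|\le1$ is equivalent to $\|\nabla\Phi(\varrho z)\|\le\varepsilon/4$. The algorithm can therefore stop only at an $\varepsilon$-KT point.

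In both branches of Step 2, $R=O(\min\{\sqrt d,\varepsilon^{-1/3}\})$. Put $\Gamma=c_1R$ in the first branch and $\Gamma=c_0$ in the second. By Lemmas 2.2 and 2.3 and Remark 1, an iteration uses $O(\Gamma R\log^2M)$ evaluations of $\varphi$. Unless it is the last iteration, it decreases $f$ by at least
$$K_1\varrho^4\Gamma-2K^2\varepsilon^2\ge\tfrac12K_1\varrho^4\Gamma.$$
Thus (3.1) is preserved, and there are $O(\varepsilon^{-4/3}/\Gamma)$ iterations. Each evaluation of $\varphi$ costs $O(\log(1/\varepsilon))$ evaluations of the problem, or one evaluation if $m=0$. □

## 4 The lower bound

A method may now choose its evaluation points and its output as arbitrary measurable functions of earlier answers and a random seed. This includes conic and fractional methods, models with unlimited memory, and exact global solution of subproblems.

Let $k$ be a large integer. We construct a function in $O(k^2)$ variables for which each constant decrease requires the solution of a linear system. The matrix is replaced after every $k$ systems. We begin by showing that $k$ systems with a common matrix require order $k^2$ products. Below, $c$ denotes a positive absolute constant that may change from line to line, and $\tau=10^{-4}$.

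Let $\mathcal W(r,\mu)$ be the law of $X^TX$, where $X$ is a standard Gaussian $\mu\times r$ matrix and $\mu\ge r$. We use the following facts about $H\sim\mathcal W(r,\mu)$.

**(W1)** [15, Sect. 3.2] The law is invariant under orthogonal conjugation. Its density is proportional to $(\det H)^{(\mu-r-1)/2}e^{-\operatorname{tr}H/2}$. If $H$ has diagonal blocks of orders $r_1$ and $r_2$, then $H_{11}-H_{12}H_{22}^{-1}H_{21}$ has law $\mathcal W(r_1,\mu-r_2)$ and is independent of $(H_{21},H_{22})$. Also $H_{22}\sim\mathcal W(r_2,\mu)$, and given $H_{22}$ the columns of $H_{21}$ are independent with law $N(0,H_{22})$.

**(W2)** [16, Sect. 10.1] If $r\ge2$, $\mu-r\ge4$ and $t\ge0$, then
$$\Pr\Big\{\|H^{-1}\|\ge\frac{4e^2\mu}{(\mu-r+1)^2}\Big\}\le2^{-(\mu-r+1)},\qquad \Pr\big\{\|H\|^{1/2}\ge\sqrt r+\sqrt\mu+t\big\}\le e^{-t^2/2}.$$

Consider the following game for a hidden matrix $G$ and known vectors $b_1,\dots,b_k$. In each round the player names a vector $w$ and receives $Gw$. Let $i$ be the first unsolved index. If $\|w-G^{-1}b_i\|\le2\tau$, then $i$ is declared solved and the player also receives $G^{-1}b_i$.

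**Lemma 4.1** *For large $k$ there are unit vectors $b_1,\dots,b_k$ and a random symmetric positive definite matrix $G$ of order $k^2+k$ with the following properties. With probability at least $1-e^{-ck}$,*
$$I\preceq G\preceq1500k^2I. \tag{4.1}$$
*Every player solves all $k$ indices within $k^2/10$ rounds with probability at most $e^{-ck}$.*

*Proof* Let $N=k^2$, $H\sim\mathcal W(N,N+k)$ and $J=\sqrt k\,[I_k\ \ 0]\in R^{k\times N}$. For $w=(u,y)\in R^k\times R^N$ define
$$w^TGw=150\big(y^THy+\|u-Jy\|^2\big),\qquad b_i=(e_i,0).$$
By (W1), the leading $k\times k$ block of $H^{-1}$ is the inverse of a $\mathcal W(k,2k)$ matrix. By (W2), except with probability $e^{-ck}$,
$$\|H^{-1}\|\le30,\qquad\|JH^{-1}J^T\|\le60,\qquad\|H\|\le9k^2.$$
These bounds and $\|u\|^2\le2\|u-Jy\|^2+2\|Jy\|^2$ give (4.1).

The product $Gw$ is determined by $Hy$. The solution $G^{-1}b_i$ has components
$$y=\frac{\sqrt k}{150}H^{-1}e_i,\qquad u=Jy+\frac{e_i}{150}. \tag{4.2}$$
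We may assume that the player is deterministic.

*The conditional law.* We expose $H$ gradually and maintain a representation
$$H^{-1}=V_0^TV_0+V^T\tilde H^{-1}V,\qquad VV^T\succeq I. \tag{4.3}$$
The matrices $V_0$ and $V$ are known and have $N-r$ and $r$ rows. Given everything exposed so far, $\tilde H\sim\mathcal W(r,\mu)$. Initially $V=I$ and $V_0$ is empty.

Stacking $V_0$ and $V$ gives an invertible matrix. Hence a product with $H$ requires only one product with $\tilde H$. Similarly, $H^{-1}e_i$ requires only $\tilde H^{-1}a_i$, where $a_i=Ve_i$. After a known rotation, the vector being multiplied is a multiple of $e_1$. We need two operations.

(a) *Expose $\tilde He_1=\alpha(1,\xi)$.* By (W1), $\alpha\sim\chi^2_\mu$ and $\xi=g/\sqrt\alpha$, with $g$ an independent standard Gaussian vector. Moreover,
$$\tilde H^{-1}=\frac{e_1e_1^T}\alpha+[-\xi\ \ I]^T\tilde H_+^{-1}[-\xi\ \ I],$$
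where $\tilde H_+\sim\mathcal W(r-1,\mu-1)$ is independent of $(\alpha,\xi)$. Thus $V$ is replaced by $[-\xi\ \ I]V$.

(b) *Expose $\tilde H^{-1}e_1=(1,\zeta)/\alpha'$.* Here $\alpha'\sim\chi^2_{\mu-r+1}$ is independent of $(\zeta,\tilde H_{22})$, and $\zeta\sim N(0,\tilde H_{22}^{-1})$ given $\tilde H_{22}$. We have
$$\tilde H^{-1}=(1,\zeta)(1,\zeta)^T/\alpha'+\operatorname{diag}(0,\tilde H_{22}^{-1}).$$
Put $\Xi=(I+\zeta\zeta^T)^{1/2}$. Multiplying the densities shows that, given $\zeta$, the matrix $\Xi\tilde H_{22}\Xi$ has law $\mathcal W(r-1,\mu+1)$. Thus $V$ is replaced by $[0\ \ \Xi]V$. The same calculation shows that $\zeta$ has density proportional to $(1+\|\zeta\|^2)^{-(\mu+1)/2}$. It therefore has the law of $g/\sqrt{\alpha''}$, with an independent $\alpha''\sim\chi^2_{\mu-r+2}$.

Both operations preserve (4.3). After at most $N/10$ operations (a) and $k$ operations (b), and for large $k$,
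$$k\le\mu-r\le3k,\qquad r-k-3\ge N/2. \tag{4.4}$$

*A modified game.* Before each round, as long as the first undisclosed index $i$ has $\|a_i\|\le1/2$, we *disclose* $H^{-1}e_i$ by operation (b). If the player's first unsolved index has been disclosed, we apply the true rule. Otherwise we declare it unsolved. The product is then supplied by operation (a).

The two games agree until a declaration is wrong. In a round where this could happen, $\|a_i\|>1/2$. By (4.2) and (4.3), there is a known vector $z$ such that
$$\|w-G^{-1}b_i\|\ge\frac{\sqrt k}{150}\|z-\tilde H^{-1}a_i\|.$$
By (b), the component of $\tilde H^{-1}a_i$ orthogonal to $a_i$ has the law of $\|a_i\|g/(\alpha'\sqrt{\alpha''})$, with $g,\alpha',\alpha''$ independent. Except with probability $e^{-ck}$, both $\alpha'$ and $\alpha''$ are at most $4k$. A standard Gaussian vector of dimension at least $k^2/2$ lies in a given ball of radius $k/2$ with probability at most $e^{-ck^2}$. Outside these events,
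$$\|w-G^{-1}b_i\|\ge\frac{\sqrt k}{150}\cdot\frac12\cdot\frac{k/2}{(4k)^{3/2}}=\frac1{4800}>2\tau.$$
Hence the games differ with probability at most $k^2e^{-ck}$.

*A volume estimate.* Let $\mathcal V$ be the volume spanned by the vectors $a_i$ with undisclosed indices, with $\mathcal V=1$ if there are none. If $j$ indices have been disclosed, put $\mathcal Z=4^j/\mathcal V^2$. Initially $\mathcal Z=1$. A disclosure does not increase $\mathcal Z$, because $\|a_i\|\le1/2$ and $\Xi\succeq I$.

Consider operation (a) when $k'\ge1$ indices are undisclosed. Choose an orthonormal basis of the span of their vectors $a_i$ in which $k'-1$ vectors are orthogonal to $e_1$. Write the last one as $(\cos\phi,\hat a\sin\phi)$, where $\hat a$ is a unit vector orthogonal to the others. Then $\mathcal V^2$ is multiplied by
$$\|\hat a\sin\phi-\xi'\cos\phi\|^2,$$
where $\xi'$ is the projection of $\xi$ onto a known subspace of dimension $D=r-k'$ containing $\hat a$.

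Let $\vartheta$ be the cosine of the angle between $\xi'$ and $\hat a$. It is symmetric and independent of $\|\xi'\|$. Averaging over $\pm\xi'$, and then using the convexity of $1/t$, we obtain
$$
\begin{aligned}
\mathbb E\|\hat a\sin\phi-\xi'\cos\phi\|^{-2}
&\le \mathbb E\frac1{1-\vartheta^2}\ \mathbb E\frac1{\sin^2\phi+\|\xi'\|^2\cos^2\phi}\\
&\le\frac{D-2}{D-3}\Big(\sin^2\phi+\frac{\mu\cos^2\phi}{D-2}\Big)\le\frac\mu{D-3}\le1+\frac{10}k.
\end{aligned}
$$
The last inequality uses (4.4). After at most $k^2/10$ rounds, $\mathbb E\mathcal Z\le e^k$. If all indices are solved in the modified game, then all are disclosed and $\mathcal Z=4^k$. By Markov's inequality this has probability at most $(e/4)^k$. □

We now construct the hard function. Fix an integer $L\ge2$, and let $T$ be a multiple of $k$ with $k\le T<k^L$. Choose, all independently, uniform unit vectors $v_1,\dots,v_T\in R^k$ and copies $G_0,\dots,G_{T/k}$ of $G$. For $t=\beta k+i$ with $0\le i<k$, put
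$$b(t)=b_{i+1},\qquad w(t)=G_\beta^{-1}b(t).$$

The variables are $w\in R^{k^2+k}$ and *slots* $x_{j,i}\in R^k$, where $0\le j<L$ and $1\le i<k$. Their total dimension is at most $(L+1)k^2$. The slots of level $j$ record the $j$th base-$k$ digit of a counter. Their length scale is $r_j=\Lambda^{j+1}k^j$, where $\Lambda$ is a large constant depending only on $L$.

Fix a smooth function $\chi:R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. We define open sets $\mathcal U_j$, counters $t_j$ and cutoffs $\omega_j$ by downward recursion. Let $\mathcal U_L$ be the whole space, $t_L=0$ and $\omega_L=1$.

On $\mathcal U_{j+1}$, slot $(j,i)$ has the *label* $\ell=t_{j+1}+ik^j$. It is *empty* if $\|x_{j,i}\|<r_j/10$. It is *full* if $\ell\le T$ and $\|x_{j,i}-r_jv_\ell\|<r_j/10$. Let $\mathcal U_j\subset\mathcal U_{j+1}$ be the set on which every slot of level $j$ is empty or full. On $\mathcal U_j$ put $t_j=t_{j+1}+i_jk^j$, where $i_j$ is the largest index of a full slot of level $j$, or $0$ if there is none. On $\mathcal U_{j+1}$ set
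$$E_j=\sum_{i}\Big[1-\chi\Big(\frac{20\|x_{j,i}\|}{r_j}\Big)-\chi\Big(\frac{20\|x_{j,i}-r_jv_\ell\|}{r_j}\Big)\Big],\qquad\omega_j=\omega_{j+1}\chi(4E_j), \tag{4.5}$$
and put $\omega_j=0$ elsewhere. Here and below, terms with labels above $T$ are omitted.

The counter $t_j$ is locally constant on $\mathcal U_j$, and the support of $\omega_j$ is contained in $\mathcal U_j$. An expression involving $t_j$ therefore extends smoothly by zero once it is multiplied by $\omega_j$.

Let $h(x)=\sqrt{1+\|x\|^2}$. Let $\sigma$ be smooth and convex, with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$. A slot of level $j$ with label $\ell$ uses the function
$$p_{j,\ell}(x)=2r_j-2h(x-r_jv_\ell)-h(x).$$
It is concave and $3$-Lipschitz, and
$$p_{j,\ell}(0)\ge-2,\qquad p_{j,\ell}(x)\le r_j,\qquad p_{j,\ell}(x)<2v_\ell^Tx-\|x\|. \tag{4.6}$$
On $\mathcal U_0$, if $t_0<T$, exactly one slot has label $t_0+1$. It is $(j,i_j+1)$ for the least $j$ with $i_j<k-1$. For this slot put
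$$a_{j,i}=10\,\omega_0\,\chi\big(\|w-w(t_0)\|/\tau\big)\,v_{t_0+1}, \tag{4.7}$$
and put $a_{j,i}=0$ in all other cases.

Finally, let $\psi(s)=s^{-2}\int_0^s2t\chi(t)\,dt$, which equals $1$ on $[0,1]$, and let
$$Q_\beta(w)=\tfrac12w^T(G_\beta-I)w\ \psi(\|w\|/k).$$
The hard function is
$$
\begin{aligned}
F={}&\tfrac12\|w\|^2+\omega_1^2Q_{t_1/k}(w)-\omega_0\,\chi(\|w\|/6)\,b(t_0)^Tw\\
&+\sum_{j,i}\Big[\gamma h(x_{j,i}-a_{j,i})-\omega_{j+1}\sigma\big(p_{j,\ell}(x_{j,i})\big)\Big],\qquad\gamma=\tau^2/25.
\end{aligned}
\tag{4.8}
$$
The first line drives $w$ to the solution of the current system. The shift (4.7) then moves the next slot into a hidden valley, which advances the counter.

**Lemma 4.2** *Suppose that every $G_\beta$ satisfies (4.1). There is a constant $K_L\ge1$, depending only on $L$ and $\Lambda$, such that*
$$\|D^lF\|\le K_Lk^{4-l}\quad(l=2,3,4),\qquad F(0)-\inf F\le K_LT. \tag{4.9}$$

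*Proof* For $l\ge2$, the $l$th derivative of a sum of functions of separate slots has norm at most the largest norm among the summands. Hence $\|D^lE_j\|=O(r_j^{-l})$ for $2\le l\le4$. Since $E_j\ge0$, the bound for $l=2$ implies $\|\nabla E_j\|^2=O(E_j/r_j^2)$. It follows that
$$\|D^l\omega_j\|=O(r_j^{-l})\qquad(0\le l\le4), \tag{4.10}$$
with constants depending only on $L$.

The function $k^{-4}Q_\beta(kw)$ is homogeneous of degree zero for $\|w\|\ge2$, and it is bounded together with its first four derivatives. Since $r_1\ge k$, we get $\|D^l(\omega_1^2Q_{t_1/k})\|=O(k^{4-l})$.

The sum $\sum_i\sigma(p_{j,\ell}(x_{j,i}))$ is at most $kr_j$. Its gradient is at most $3\sqrt k$, and its derivatives of orders two to four are $O(1)$. By (4.10), its product with $\omega_{j+1}$ has $O(1)$ derivatives of orders two to four. The same holds for the remaining terms, since locally at most one shift is nonzero. This proves the derivative bounds.

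At most $T/k^j$ slots of level $j$ have labels at most $T$. The terms containing $\sigma$ therefore subtract at most $L\Lambda^LT$. Since $h\ge1$ and $Q_\beta\ge0$, we obtain $F(0)-\inf F\le L\Lambda^LT+12+10\gamma$. □

**Lemma 4.3** *Suppose that every $G_\beta$ satisfies (4.1), that $k\ge6$, and that $\Lambda$ is sufficiently large in terms of $L$. Then every point with $\|\nabla F\|\le\gamma/10$ lies in $\mathcal U_0$ and has $t_0=T$.*

*Proof* The shift contributes at most $20\gamma/\tau$ to $\|\nabla_wF\|$, and $20\gamma/\tau+\gamma/10\le\tau$. The term containing $b(t_0)$ contributes at most $5$. Also $w^T\nabla Q_\beta\ge0$, because $s^2\psi(s)$ is nondecreasing. Taking the inner product with $w$, and writing $Q=Q_{t_1/k}$, gives
$$\|w\|^2+\omega_1^2\,w^T\nabla Q\le(5+\tau)\|w\|.$$
Thus $\|w\|<6$, so the factors $\psi(\|w\|/k)$ and $\chi(\|w\|/6)$ equal one near the point. Consequently $\omega_1^2Q\le18$ and $Q=O(k^2)$, which imply $\omega_1Q=O(k)$.

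Regard $\omega_0,\dots,\omega_{L-1}$ as parameters in (4.8). Then
$$\Big|\frac{\partial F}{\partial\omega_0}\Big|\le7,\qquad\Big|\frac{\partial F}{\partial\omega_1}\Big|\le O(k)+kr_0,\qquad\Big|\frac{\partial F}{\partial\omega_j}\Big|\le kr_{j-1}\quad(j\ge2).$$
In each case the bound is $O(r_j/\Lambda)$. By (4.10), the derivatives of the cutoffs contribute $O(1/\Lambda)$ to $\nabla F$. Choose $\Lambda$ so that this contribution is at most $\gamma/10$.

We prove by downward induction that $\omega_j=1$. Suppose that $\omega_{j+1}=1$, and consider a slot $x$ of level $j$. Omitting indices, we have
$$\|\gamma\nabla h(x-a)-\sigma'(p(x))\nabla p(x)\|\le\gamma/5. \tag{4.11}$$
If the label exceeds $T$, the second term is absent and $a=0$, so $\|x\|\le1$.

If $p(x)\ge1$, then $\|\nabla p(x)\|\le1.2\gamma$. Hence $2\|\nabla h(x-r_jv_\ell)\|\le1+1.2\gamma$, and $\|x-r_jv_\ell\|\le1$.

If $p(x)<1$, take the inner product of the vector in (4.11) with $x-a$. Concavity gives $\nabla p(x)^T(x-a)\le p(x)-p(a)$. Since $1/\sqrt2-1/5>1/2$, we obtain
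$$\|x-a\|\le1\qquad\text{or}\qquad\frac\gamma2\|x-a\|\le\max\{0,1-p(a)\}. \tag{4.12}$$
Here $\|a\|\le10$, so $p(a)\ge-32$ and $\|x\|\le10+66/\gamma$.

For large $\Lambda$, every slot is therefore within $r_j/20$ of $0$ or of $r_jv_\ell$. Thus $E_j=0$ and $\omega_j=1$, which completes the induction.

Suppose now that $t_0<T$, and put $\beta=t_1/k$. The $w$-component of the gradient gives $\|G_\beta w-b(t_0)\|\le\tau$, so $\|w-w(t_0)\|\le\tau$. The slot with label $t_0+1$ thus has $a=10v_{t_0+1}$, and direct substitution gives $p(a)\ge8$. If this slot had $p(x)<1$, then (4.12) would give $\|x-a\|\le1$ and hence $p(x)\ge5$. So $p(x)\ge1$, and the slot is full. Its index is $i_j+1$, which contradicts the definition of $i_j$. □

**Lemma 4.4** *Fix $L$ and $\Lambda$. Suppose that a method makes at most $Tk/10$ evaluations of $F$ and $\nabla F$. The probability that its output lies in $\mathcal U_0$ and has $t_0=T$ tends to zero as $k\to\infty$, uniformly in $T$ and the method.*

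*Proof* Fix the random seed, and treat the output as one further query. We compare the true oracle with an auxiliary one that keeps an integer $\ell^*$, initially zero.

The auxiliary oracle omits from (4.5) and (4.8) the bumps about $r_jv_\ell$ and the terms $\sigma(p_{j,\ell})$ for all $\ell>\ell^*$. Such slots are never regarded as full, so its counters are at most $\ell^*$. It retains the shift (4.7). A query *unlocks* the next label if, for this modified function, it lies in $\mathcal U_0$ and
$$t_0=\ell^*<T,\qquad\|w-w(\ell^*)\|\le2\tau.$$
After answering such a query, the oracle increases $\ell^*$ by one.

No answer depends on $v_\ell$ before the query that unlocks $\ell$. For fixed $x$ and a uniform unit vector $v\in R^k$,
$$\Pr\{v^Tx>\|x\|/2\}\le e^{-k/8}.$$
Hence, except with probability $(Tk+1)LkTe^{-k/8}=o(1)$, no slot of any query lies in this cone for a label that is still locked. By (4.6), all omitted terms are supported in these cones. Outside the exceptional event, the two oracles therefore give the same answers and have the same counters at every query. In particular, an output with $t_0=T$ requires $\ell^*=T$.

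For the auxiliary oracle, let phase $\beta$ consist of the queries made while $\beta k\le\ell^*<(\beta+1)k$. The answers before this phase do not depend on $G_\beta$. Condition on all the other random data. A player of the game in Lemma 4.1 can then simulate the phase with one round per query. Indeed, $G_\beta w$ determines $Q_\beta(w)$ and its gradient. The only other dependence on $G_\beta$ is through (4.7). There, the required solution has already been received, or it is received in the current round, or the shift vanishes near the query.

The phase ends only when all $k$ indices of the game are solved. By Lemma 4.1, except with probability $Te^{-ck}=o(1)$, every completed phase contains more than $k^2/10$ queries. Reaching $\ell^*=T$ requires $T/k$ phases, and hence more than $Tk/10$ queries. □

**Theorem 4.1** *For every $\nu>0$ there are $c_\nu,\varepsilon_\nu>0$ with the following property. Let $\varepsilon\le\varepsilon_\nu$ and $d=n-m\ge\varepsilon^{-\nu}$. For every randomized method making at most $c_\nu\mathcal N(d,\varepsilon)$ evaluations, there is a problem in $\mathcal P(2)$ on which it fails to return an $\varepsilon$-KT point with probability at least $1/2$. The constraints, if any, can be taken to be linear.*

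*Proof* We may assume $\nu\le2/3$. Take $L=\lceil3/\nu\rceil$, choose $\Lambda$ as in Lemma 4.3, and put
$$\varrho=\Big(\frac{10K_L\varepsilon}\gamma\Big)^{1/3},\qquad k=\Big\lfloor\min\Big\{\sqrt{\frac d{L+1}},\frac1\varrho\Big\}\Big\rfloor,\qquad T=k\Big\lfloor\frac1{k\varrho^4}\Big\rfloor.$$
Then $k=\Omega(\varepsilon^{-\nu/2})$ and $T=\Theta(\varepsilon^{-4/3})$. For small $\varepsilon$ we have $k\le T<k^L$ and $Tk/10\ge c_\nu\mathcal N(d,\varepsilon)$.

Let $x_0=0$ and $f(x)=\varrho^4F(x/\varrho)/K_L$, where $F$ uses only coordinates among the first $d$. Let $C(x)$ consist of the last $m$ coordinates. With probability $1-o(1)$, every $G_\beta$ satisfies (4.1). In that case Lemma 4.2 gives
$$\|D^lf\|\le(k\varrho)^{4-l}\le1\quad(l=2,3,4),\qquad f(0)-\inf f\le1.$$
On $\mathcal X$ we also have $\|\nabla f\|^2\le2(f-\inf f)\le4$. The problem therefore belongs to $\mathcal P(2)$.

Since $P\nabla f=\nabla f$, an $\varepsilon$-KT point satisfies $\|\nabla F(x/\varrho)\|\le\gamma/10$. By Lemmas 4.3 and 4.4, the probability that (4.1) holds for all $\beta$ and the method returns such a point is $o(1)$. Averaging over the random data gives a fixed problem in $\mathcal P(2)$ on which the method fails with probability at least $1/2$. □

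## 5 Conclusions

For the class $\mathcal P(K)$ with $d\ge\varepsilon^{-\nu}$, Theorems 3.1 and 4.1 determine the number of function and gradient evaluations up to a factor $\log^3(1/\varepsilon)$. This number grows as the square root of the number of degrees of freedom until $d$ reaches the order $\varepsilon^{-2/3}$, and it stops growing there.

A quadratic model attains the bound when it is frozen over many steps and checked by cubic tests. In this range, no conic, fractional or other model built from the same information can improve the worst case by more than the logarithmic factor. This is compatible with the gains reported in [3] on particular test problems.

The analysis assumes exact arithmetic, a known bound $K$ and a feasible starting point. The constants have not been optimized, and no numerical performance is claimed. The lower bound does not cover fixed $d$ as $\varepsilon\to0$, or classes in which derivatives of order above four are also bounded.

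## References

1. Davidon, W.C.: Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. **17**, 268–281 (1980)
2. Sun, W.Y., Yuan, Y.X.: A conic trust-region method for nonlinearly constrained optimization. Ann. Oper. Res. **103**, 175–191 (2001)
3. Zhu, H., Ni, Q., Zhang, X.: A simple approximated solution method for solving fractional trust region subproblems of nonlinearly equality constrained optimization. J. Inequal. Appl. **2020**, 25 (2020)
4. Doikov, N., Chayti, E.M., Jaggi, M.: Second-order optimization with lazy Hessians. In: Proc. ICML (2023)
5. Doikov, N., Grapiglia, G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. Preprint (2023)
6. Jiang, R., Mokhtari, A., Patitucci, F.: Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. In: Proc. STOC (2025)
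7. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In: Proc. ICML, pp. 654–663 (2017)
8. Hinder, O.: Cutting plane methods can be extended into nonconvex optimization. In: Proc. COLT (2018). arXiv:1805.08370
9. Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)
10. Zhou, H., Sugiyama, M., Suzuki, T.: Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791 (2026)
11. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245 (2026)
12. Nesterov, Y.: Implementable tensor methods in unconstrained convex optimization. Math. Program. **186**, 157–183 (2021)
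13. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Proc. COLT (2020)
14. Hubáček, P., Yogev, E.: Hardness of continuous local search: query complexity and cryptographic lower bounds. SIAM J. Comput. **49**, 1128–1172 (2020)
15. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)
16. Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. **53**, 217–288 (2011)
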